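\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ph}[1]{\phi^{(#1)}}

\title{MM for Penalized Estimation Converges without Coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust variable selection often pairs a bounded loss with a bounded penalty. The resulting objective is not coercive and may have an unbounded continuum of stationary points, so standard convergence theorems for the majorization-minimization (MM) algorithm do not apply. This article proves that the MM iterates nevertheless converge to a Dini stationary point, for every data set and every starting value. The loss and penalty must be definable in an o-minimal structure, as the usual ones are, and the loss must not decrease outward in its tails. The tail condition is also necessary. The total length of the iteration obeys a bound that is uniform in the penalty level, and non-Lipschitz penalties such as the bridge are allowed. For regression with the Welsch, bisquare and similar losses and the LASSO, SCAD or MCP penalty, convergence is linear for every design matrix, all but finitely many penalty levels and almost every response vector.
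\end{abstract}

\section{Introduction}

Sparse prediction models are commonly fitted by adding to a loss function a penalty such as the LASSO, SCAD or MCP \citep{Tib96,FL01,Zha10}. When outliers are expected, the loss is often chosen to be bounded. The majorization-minimization (MM) algorithm reduces such a nonconvex problem to a sequence of penalized least squares problems. Whether the resulting estimates converge is a basic question about the method.

Building on \citet{SSW10}, \citet{Wang19} gave two answers for nonconvex losses. His Theorem 7 says that limit points, if there are any, are Dini stationary. His Theorem 8 says that the iterates converge to a Clarke stationary point. It assumes finitely many stationary points, and its proof rests on coercivity of the objective. The finiteness assumption can be replaced by the Kurdyka--\L ojasiewicz (KL) property \citep{ABS13,BP16}, but this theory needs a limit point to begin with. Applications of it therefore assume bounded iterates or a coercive objective; see \citet{LP18}, \citet{LPT19}, \citet{LWLZ21} and, for robust penalized regression, \citet{SLLZ26}. For quadratic problems, error bounds can take the place of boundedness \citep{LT92}. For smooth definable objectives, \citet{Josz23} proved that gradient descent with sufficiently small steps converges if the continuous gradient trajectories are bounded. \citet{DJK26} showed that unbounded definable gradient trajectories converge in direction. None of these results decides whether MM iterates with a bounded smooth loss and a bounded penalty can escape to infinity.

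This article settles that question and makes three contributions. First, we remove both coercivity and finiteness of the stationary set, without assuming bounded iterates, and we bound the length of the whole iteration uniformly. The result covers the bridge penalty, which \citet{Wang19} left for future work. Second, we identify exactly which definable losses give convergence on all data. Third, we obtain a linear rate for almost every response vector with no condition on the design, so that $p>n$ and duplicated predictors are allowed. The main tool is a length bound for descent sequences on unbounded domains (Theorem~\ref{thm:length}).

Section~\ref{sec:pen} describes the estimation problem, and Section~\ref{sec:mm} the algorithms. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:disc} discusses their scope. Background material and all proofs are in the appendices.

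\section{Penalized estimation}\label{sec:pen}

Let $X$ be the $n\times(p+1)$ matrix with rows $x_i^\intercal$, whose first column consists of ones. Write $\phi=(\beta_0,\beta)$, where $\beta_0$ is the intercept and $\beta=(\beta_1,\dots,\beta_p)$. Put
\[
u_i(\phi)=\begin{cases}y_i-x_i^\intercal\phi&\text{in regression},\\ y_ix_i^\intercal\phi&\text{in classification, where }y_i=\pm1.\end{cases}
\]
For $\lambda>0$ and $0\le\alpha\le1$ the objective is $F=L+P$, where
\begin{equation}\label{eq:F}
L(\phi)=\frac1n\sum_{i=1}^n\Gamma(u_i(\phi)),\quad P(\phi)=\sum_{j=1}^p\pi(|\beta_j|),\quad \pi(\theta)=\alpha p_\lambda(\theta)+\lambda\frac{1-\alpha}2\theta^2 .
\end{equation}

\begin{assumption}\label{as:pen}
The penalty $p_\lambda$ is continuous, concave and nondecreasing on $[0,\infty)$ and is $C^1$ on $(0,\infty)$. Moreover $p_\lambda(0)=0$ and $0<p_\lambda'(0+)\le\infty$.
\end{assumption}

The LASSO has $p_\lambda'(\theta)=\lambda$. The SCAD has $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ with $a>2$. The MCP has $p_\lambda'(\theta)=(\lambda-\theta/a)_+$ with $a>1$. An infinite slope at zero is permitted, so the bridge penalty $\lambda\theta^a$, $0<a<1$, is included.

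\begin{assumption}\label{as:def}
The loss $\Gamma$ is nonnegative and $C^1$. The functions $\Gamma$ and $p_\lambda$ belong to families, indexed by their tuning constants, that are definable in a common o-minimal structure.
\end{assumption}

Definability is reviewed in Appendix~\ref{app:gen}. It holds for any function built from polynomials, $\exp$, $\log$ and the normal distribution function $\Phi$ by finitely many arithmetic operations, compositions and case distinctions. Our substitute for coercivity is the following.

\begin{assumption}\label{as:tail}
There is $T\ge0$ such that $u\Gamma'(u)\ge0$ whenever $|u|\ge T$.
\end{assumption}

We write $\partial$ for the Fr\'echet subdifferential and call $\phi$ \emph{stationary} if $0\in\partial F(\phi)$. Such a point is Dini stationary, and it is Clarke stationary when $F$ is locally Lipschitz.

\section{MM algorithms}\label{sec:mm}

\subsection{Surrogate functions}

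Let $\ell(\cdot|\phi')$ majorize $L$ at $\phi'$, that is, $\ell(\cdot|\phi')\ge L$ with equality at $\phi'$. The MM algorithm computes $\ph{k+1}$ from the surrogate
\[
Q(\phi|\ph k)=\ell(\phi|\ph k)+\sum_{j=1}^p\Big(\alpha G(\beta_j|\beta_j^{(k)})+\lambda\frac{1-\alpha}2\beta_j^2\Big).
\]
Here $G$ is either the exact penalty $G(\theta|\theta')=p_\lambda(|\theta|)$ or the local linear approximation (LLA) of \citet{ZL08},
\[
G(\theta|\theta')=p_\lambda(|\theta'|)+p_\lambda'(|\theta'|+)(|\theta|-|\theta'|).
\]
With the exact penalty the subproblem may be nonconvex, and we ask only that
\begin{equation}\label{eq:update}
0\in\partial Q(\ph{k+1}|\ph k),\qquad Q(\ph{k+1}|\ph k)\le Q(\ph k|\ph k).
\end{equation}
Every global minimizer of the surrogate satisfies \eqref{eq:update}.

\begin{assumption}\label{as:mm}
There are $\mu,\nu>0$ such that, for every $\phi'$, the function $\ell(\cdot|\phi')$ is differentiable, majorizes $L$ at $\phi'$, and satisfies $\norm{\nabla\ell(\phi|\phi')-\nabla L(\phi)}\le\nu\norm{\phi-\phi'}$ for all $\phi$. In addition, one of the following holds.
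\begin{enumerate}[(i)]
\item Each $\ell(\cdot|\phi')$ is $\mu$-strongly convex, $p_\lambda'$ is $\nu$-Lipschitz on $(0,\infty)$, $G$ is the LLA, and $\ph{k+1}$ minimizes $Q(\cdot|\ph k)$.
\item $\ell(\phi|\phi')-L(\phi)\ge\frac\mu2\norm{\phi-\phi'}^2$ for all $\phi,\phi'$, $G$ is the exact penalty, and \eqref{eq:update} holds.
\end{enumerate}
\end{assumption}

Some first-order agreement of $\ell$ and $L$ is indispensable. Adding a large multiple of $\norm{\phi-\phi'}$ to a convex surrogate preserves majorization but can stop the algorithm at any prescribed point.

\subsection{Quadratic majorization}\label{sec:qm}

When $\Gamma$ has a bounded second derivative, quadratic majorization (QM) takes
\begin{equation}\label{eq:qm}
\ell(\phi|\phi')=L(\phi')+\ip{\nabla L(\phi')}{\phi-\phi'}+\frac\omega2(\phi-\phi')^\intercal W(\phi-\phi'),\qquad\omega>0.
\end{equation}
The conditions on $\ell$ in case (i) hold if $W$ is positive definite and $\omega W\succeq\nabla^2L$ everywhere. Those in case (ii) hold if $\omega W-\nabla^2L\succeq\mu I$. Assumption~\ref{as:mm} also lets the curvature depend on $\phi'$, as in iteratively reweighted least squares with bounded weights and a proximal term.

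Algorithm 3 of \citet{Wang19} uses the exact penalty and $W=X^\intercal X/n$. This matrix is singular when $p\ge n$, and we treat that case separately in Theorem~\ref{thm:fit}.

\subsection{Applications to nonconvex loss functions}

Table~\ref{tab:loss} lists the four nonconvex losses of \citet{Wang19} together with the bisquare. All satisfy Assumption~\ref{as:def}. The least squares, Huber and Cauchy losses satisfy Assumptions~\ref{as:def} and~\ref{as:tail} with $T=0$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline\hline
Loss&$\Gamma(u)$&Assumption~\ref{as:tail}\\
\hline
ClossR (Welsch)&$1-\exp\{-u^2/(2\sigma^2)\}$&holds, $T=0$\\
Bisquare&$1-(1-u^2/\sigma^2)_+^3$&holds, $T=0$\\
Closs&$c_\sigma[1-\exp\{-(1-u)^2/(2\sigma^2)\}]$, $c_\sigma>0$&holds, $T=1$\\
Gloss&$2^\sigma(1+e^u)^{-\sigma}$&fails\\
Qloss&$2\{1-\Phi(u/\sigma)\}$&fails\\
\hline\hline
\end{tabular}
\caption{Bounded loss functions and the tail condition}\label{tab:loss}
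\end{table}

For these losses $F$ is never coercive, because the intercept is not penalized. With SCAD or MCP and $\alpha=1$, the function $F$ is even bounded. The stationary set can also be infinite. For ClossR with these penalties, every solution of $X\phi=y$ with $\min_{j\ge1}|\beta_j|>a\lambda$ is stationary. If $p\ge n$ and the columns of $X$ are in general position, such solutions fill a half-line.

\section{Convergence analysis}\label{sec:conv}

The main result is as follows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:pen}--\ref{as:mm} hold. For all data and every $\ph0$, the iterates $\ph k$ converge to a stationary point of $F$. Furthermore $\sum_{k\ge0}\norm{\ph{k+1}-\ph k}\le D$, where
\begin{equation}\label{eq:D}
D=e^{N(1+\nu/\mu)}\Big\{H_X\big(T+\norm{u(\ph0)}_\infty+\norm{\beta^{(0)}}_\infty\big)+\sqrt{F(\ph0)/\mu}\Big\}.
\end{equation}
Here $H_X$ depends only on $X$, and $N$ depends only on $n$, $p$ and the families in Assumption~\ref{as:def}. Finally, for every $k\ge1$,
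\[
\min_{1\le j\le k}\operatorname{dist}\big(0,\partial F(\ph j)\big)\le 2\nu D/k .
\]
\end{theorem}

For example, take ClossR with SCAD or MCP and start at zero. The path then has length at most $e^{N(1+\nu/\mu)}(H_X\norm y_\infty+\mu^{-1/2})$, whatever the value of $\lambda$. The bound of order $1/k$ improves on the order $k^{-1/2}$ given by the descent property alone.

Theorem~\ref{thm:main} has two ingredients. Hoffman's error bound shows that the subgradients of $F$ point away from $\ph0$, up to a bounded error. The next theorem shows that this property alone confines descent sequences. It involves no statistical structure.

\begin{theorem}\label{thm:length}
Let $\mathcal F$ be a definable family of real functions on $\R^{p+1}$ and let $m\ge1$. There is a constant $N$ with the following property. Let $F\in\mathcal F$, let $M$ be an $m\times(p+1)$ matrix, and let $\ph k$ be a sequence with steps $d_k=\norm{M(\ph{k+1}-\ph k)}$. Suppose that for some $R_0\ge0$,
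\begin{equation}\label{eq:out}
\ip{w}{M(\phi-\ph0)}\ge-R_0\norm w\quad\text{whenever }M^\intercal w\in\partial F(\phi).
\end{equation}
Suppose also that there are $c_1,c_2>0$ and vectors $w^{(k+1)}$ such that, for all $k\ge0$,
\begin{equation}\label{eq:desc}
F(\ph k)-F(\ph{k+1})\ge c_1d_k^2,\quad M^\intercal w^{(k+1)}\in\partial F(\ph{k+1}),\quad\norm{w^{(k+1)}}\le c_2d_k .
\end{equation}
Then $\sum_kd_k\le e^{N(1+c_2/c_1)}(R_0+\sup_kd_k)$.
\end{theorem}

For $M=I$, conditions \eqref{eq:desc} are the sufficient decrease and relative error conditions of \citet{ABS13}, stated with Fr\'echet subgradients. Their third condition, that a limit point exists, is now a conclusion when $F$ is bounded below.

The proof follows curves of nearly smallest gradient across level sets. This idea is due to \citet{Kur98}, and \citet{DK21} used it for uniform length bounds on bounded sets. The additional step here is to let the radius of the set grow, in an arbitrary way, as the objective falls. Decompositions by radius and objective value also occur in \citet{DJK26}, where the aim is to control angular motion. Our use of the polyhedral structure was suggested by the theorem of \citet{Mes96} that successive projections onto finitely many affine subspaces stay bounded.

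The matrix $M$ lets us handle surrogates that are not strongly convex.

\begin{theorem}\label{thm:fit}
Let Assumptions~\ref{as:pen}--\ref{as:tail} hold, let $\Gamma$ have a bounded second derivative, and let $X$ have any rank. Use \eqref{eq:qm} with $W=X^\intercal X/n$, $\omega>\sup\Gamma''$ and the exact penalty. Then every sequence satisfying \eqref{eq:update} has
\[
n^{-1/2}\sum_{k\ge0}\norm{X\ph{k+1}-X\ph k}\le D,
\]
where $D$ is given by \eqref{eq:D} with $\mu=\omega-\sup\Gamma''$ and $\nu=\omega-\inf\Gamma''$. Moreover, there is a stationary point $\phi^*$ such that $X\ph k\to X\phi^*$ and $F(\ph k)\to F(\phi^*)$.
\end{theorem}

The coefficients themselves need not converge here. With duplicated predictors the subproblem can have several solutions, and the algorithm may alternate between them.

We next consider losses that violate the tail condition.

\begin{theorem}\label{thm:sharp}
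Let Assumptions~\ref{as:pen} and~\ref{as:def} hold and let $\alpha>0$.
\begin{enumerate}[(a)]
\item Suppose that $\Gamma$ has a bounded second derivative and violates Assumption~\ref{as:tail}. Use QM with $W=I$ and the LLA of the LASSO, SCAD or MCP. Then $|\beta_0^{(k)}|\to\infty$ for some data and starting value. For SCAD and MCP with $\alpha=1$, one can also have $\norm{\beta^{(k)}}\to\infty$.
\item Suppose that Assumption~\ref{as:mm} holds and $\pi$ is unbounded. Then $\sum_k\norm{\beta^{(k+1)}-\beta^{(k)}}<\infty$ for all data and starting values, with or without Assumption~\ref{as:tail}. Either $\ph k$ converges to a stationary point, or $|\beta_0^{(k)}|\to\infty$ and $\beta^{(k)}=0$ for all large $k$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:sharp}(a), this QM algorithm converges for all data and starting values if and only if Assumption~\ref{as:tail} holds. Part (b) covers Gloss and Qloss with the LASSO, with the bridge, or with any $0<\alpha<1$. In these cases divergence is possible only after all predictors have been dropped.

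\begin{remark}
Theorem 8 of \citet{Wang19} permits, in place of a coercive loss, a loss bounded below together with a bounded intercept. This alternative does not suffice for bounded penalties. Take the logistic loss, MCP with $\alpha=1$, and two observations $(x_{i1},y_i)=\pm(1,1)$. Strict convexity of $\Gamma$ forces $\beta_0=0$ at a stationary point. The equation for $\beta_1>0$ is then $\Gamma'(\beta_1)+p_\lambda'(\beta_1)=0$, which has finitely many solutions, and $\beta_1<0$ is impossible. So the stationary set is finite. Yet from $\beta_0=0$ and $\beta_1>a\lambda$, the algorithm in part (a) keeps $\beta_0=0$ and sends $\beta_1$ to infinity.
\end{remark}

The last result concerns the rate of convergence in regression.

\begin{assumption}\label{as:rate}
The loss $\Gamma$ is $C^2$ and is not affine with nonzero slope on any interval. Every point where $\Gamma'=\Gamma''=0$ is a local maximizer of $\Gamma$, not necessarily strict.
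\end{assumption}

This holds for the least squares, Cauchy, ClossR and bisquare losses.

\begin{theorem}\label{thm:rate}
Consider regression with the LASSO, SCAD or MCP and a loss satisfying Assumptions~\ref{as:def}, \ref{as:tail} and~\ref{as:rate}. Fix $\Gamma$, $\alpha$, $a$ and an arbitrary $X$. For all but finitely many $\lambda>0$ there is a Lebesgue null set $Y_\lambda\subset\R^n$ such that the following holds for $y\notin Y_\lambda$. From every starting value, the iterates in Theorem~\ref{thm:main} and the fitted values in Theorem~\ref{thm:fit} converge linearly: their distance to the limit is $O(\varrho^k)$ for some $\varrho<1$.
\end{theorem}

For such $\lambda$, the rate is therefore linear with probability one whenever $y$ has a density given $X$. \citet{LP18} obtained linear rates for bounded iterates in SCAD and MCP penalized least squares, where no exceptional set is needed. For robust losses it is needed. Take ClossR with $\sigma=1$, $y=(1,-1)$ and an intercept only. Then
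\[
F(\beta_0)=1-e^{-(1+\beta_0^2)/2}\cosh\beta_0=F(0)+\frac{e^{-1/2}}{12}\beta_0^4+O(\beta_0^6),
\]
and from small nonzero starting values QM converges at the rate $k^{-1/2}$.

Sard-type arguments for generic regularity are well established \citep{DIL16}. They usually perturb the objective by an arbitrary linear function. In Theorem~\ref{thm:rate} only $y$ and $\lambda$ vary, and the stationary points need not be isolated.

\section{Discussion}\label{sec:disc}

Boundedness of the loss and penalty does not in itself threaten convergence of the MM algorithm. What matters is the sign of the slope of the loss in its tails. The argument for \eqref{eq:out} uses only that $F$ does not increase when large residuals and large coefficients shrink together. Theorem~\ref{thm:length} therefore also applies to group penalties and trimmed losses, for any algorithm satisfying \eqref{eq:desc}.

The results have limitations. We assume definability and a Lipschitz-type condition on the surrogate, which Theorem 8 of \citet{Wang19} does not, although both hold for the losses, penalties and quadratic surrogates used in his numerical work. The constant $N$ is not explicit and may be large. Theorem~\ref{thm:fit} needs $\omega$ to exceed $\sup\Gamma''$ strictly. The limit is stationary but need not be a local minimizer. It would be useful to find the true dependence of the path length on $n$, $p$ and $\nu/\mu$.

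\appendix

\section{Generalized derivatives and definable functions}\label{app:gen}

A vector $s$ belongs to the Fr\'echet subdifferential $\partial F(\phi)$ if $F(\phi+h)\ge F(\phi)+\ip sh+o(\norm h)$ as $h\to0$. If $0\in\partial F(\phi)$, all lower Dini directional derivatives at $\phi$ are nonnegative. For \eqref{eq:F} we have $\partial F=\nabla L+\partial P$. Moreover, $q\in\partial P(\phi)$ if and only if $q_0=0$ and, for $j\ge1$,
\begin{equation}\label{eq:dP}
q_j=\operatorname{sign}(\beta_j)\pi'(|\beta_j|)\ \text{ if }\beta_j\ne0,\qquad |q_j|\le\pi'(0+)\ \text{ if }\beta_j=0 .
\end{equation}
Hence $\partial P$ and $\partial F$ have closed graphs, also when $\pi'(0+)=\infty$.

An o-minimal structure is a collection of subsets of the spaces $\R^l$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is. A family $f_b$, with a finite-dimensional parameter $b$, is definable if $(b,x)\mapsto f_b(x)$ is. There is an o-minimal structure in which $\exp$ and $\Phi$ are definable \citep{Spe99}. We use three standard facts \citep[Chapters 1, 3, 6 and 7]{vdD98}.
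\begin{enumerate}[({O}1)]
\item A set described by a first-order formula in definable sets is definable. This covers derivatives, suprema and graphs of Fr\'echet subdifferentials.
\item From a definable family of nonempty sets one can select a point that is a definable function of the parameter.
\item For a definable family of functions of one variable there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, and the member is $C^1$ and monotone (possibly constant) on each interval. The break points can be chosen as definable functions of the parameter.
\end{enumerate}
We also use the bound of \citet{Hof52}: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant, depending on the system, times the largest violation at that point.

\section{Proofs}

Let $A$ be the matrix whose rows $A_i$ are the $n$ rows of $X$ and the $p$ coordinate functionals $\phi\mapsto\beta_j$, $j\ge1$.

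\begin{lemma}\label{lem:hof}
There is $H$, depending only on $X$, such that for every $\theta\in\R^{p+1}$ and $T_0\ge0$ some $v$ satisfies
\[
\norm{\theta-v}\le HT_0,\qquad A_iv=0\ \text{ if }|A_i\theta|\le T_0,\qquad (A_i\theta)(A_iv)\ge0\ \text{ for all }i.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:hof}}

Consider the system in $v$ that requires $A_iv=0$ if $|A_i\theta|\le T_0$, and $\operatorname{sign}(A_i\theta)A_iv\ge0$ otherwise. It is solved by $v=0$, and $\theta$ violates it by at most $T_0$. At most $3^{n+p}$ systems arise in this way. Let $H$ be the largest of their Hoffman constants. \qed

\begin{lemma}\label{lem:out}
Under Assumptions~\ref{as:pen}--\ref{as:tail}, condition \eqref{eq:out} holds for every $M$ with $R_0=\norm MHT_0$, where $T_0=T+\norm{u(\ph0)}_\infty+\norm{\beta^{(0)}}_\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:out}}

Apply Lemma~\ref{lem:hof} to $\theta=\phi-\ph0$, and move from $\phi$ to $\phi-\varepsilon v$ with $\varepsilon>0$ small. If $x_i^\intercal v=0$, then $u_i$ does not change. Otherwise $|u_i(\phi)-u_i(\ph0)|>T_0$. In that case $|u_i(\phi)|>T$, and $u_i(\phi)$ has the sign of $u_i(\phi)-u_i(\ph0)$. The move takes $u_i$ toward $u_i(\ph0)$ and so reduces $|u_i|$. By Assumption~\ref{as:tail}, $\Gamma(u_i)$ does not increase. In the same way, no $|\beta_j|$ with $j\ge1$ increases.

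Thus $F(\phi-\varepsilon v)\le F(\phi)$ for small $\varepsilon>0$, which gives $\ip sv\ge0$ for every $s\in\partial F(\phi)$. For $s=M^\intercal w$ we obtain
\[
\ip w{M\theta}\ge\ip w{M(\theta-v)}\ge-\norm MHT_0\norm w . \tag*{\qed}
\]

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

We verify \eqref{eq:desc} with $M=I$, $c_1=\mu/2$ and $c_2=2\nu$.

In case (i), $Q(\cdot|\ph k)$ is $\mu$-strongly convex, and it majorizes $F$ at $\ph k$ because $p_\lambda$ is concave. Hence
\[
F(\ph k)\ge Q(\ph{k+1}|\ph k)+\tfrac\mu2d_k^2\ge F(\ph{k+1})+\tfrac\mu2d_k^2 .
\]
Optimality gives $\nabla\ell(\ph{k+1}|\ph k)+\hat q=0$, where $\hat q_0=0$ and
\[
\hat q_j=\alpha p_\lambda'(|\beta_j^{(k)}|+)\,\epsilon_j+\lambda(1-\alpha)\beta_j^{(k+1)}
\]
for a subgradient $\epsilon_j$ of $|\cdot|$ at $\beta_j^{(k+1)}$. Replacing $\beta_j^{(k)}$ by $\beta_j^{(k+1)}$ in this formula yields $q\in\partial P(\ph{k+1})$ with $\norm{q-\hat q}\le\nu d_k$. So $\nabla L(\ph{k+1})+q$ is a subgradient of $F$ of norm at most $2\nu d_k$.

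In case (ii), \eqref{eq:update} gives $F(\ph k)\ge Q(\ph{k+1}|\ph k)\ge F(\ph{k+1})+\frac\mu2d_k^2$ and
\begin{equation}\label{eq:sub}
\nabla L(\ph{k+1})-\nabla\ell(\ph{k+1}|\ph k)\in\partial F(\ph{k+1}).
\end{equation}
This subgradient has norm at most $\nu d_k$.

For fixed $n$ and $p$, the objectives \eqref{eq:F} form a definable family indexed by the data and the tuning constants. Since $F\ge0$, we have $\sup_kd_k\le\{2F(\ph0)/\mu\}^{1/2}$. Lemma~\ref{lem:out} and Theorem~\ref{thm:length} now give \eqref{eq:D}, after enlarging $N$, with $H_X=H\max(1,\norm X/\sqrt n)$. The iterates therefore converge. The limit is stationary because $d_k\to0$ and $\partial F$ has a closed graph. The last assertion follows from $\sum_{j\ge1}\operatorname{dist}(0,\partial F(\ph j))\le2\nu D$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:length}}

After enlarging $\mathcal F$ by translations we may assume $\ph0=0$. It suffices to bound the length of a finite segment $\ph0,\dots,\ph K$. Deleting $\ph{k+1}$ when $d_k=0$ preserves \eqref{eq:desc} and the length, so we may assume $K\ge1$ and $d_k>0$ for all $k<K$. The values $t_k=F(\ph k)$ are then strictly decreasing. Put
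\[
\kappa=c_2/c_1,\qquad\delta=\max_{k<K}d_k,\qquad\varepsilon=c_2\min_{k<K}d_k .
\]
For $t\in\R$ and $R>0$ define
\[
g(t,R)=\sup\Big\{\frac1{\max(\varepsilon,\norm w)}:\ F(\phi)=t,\ \norm{M\phi}\le R,\ M^\intercal w\in\partial F(\phi)\Big\},
\]
with $\sup\emptyset=0$, and let $\gamma(t,R)=g(t,R)/R$. Then $0\le g\le1/\varepsilon$, and $g$ is nondecreasing in $R$. By (O1), $g$ is definable jointly in $(t,R)$ and the parameters $F,M,\varepsilon$. The constants $N_1,N_2,N_3$ below, and all bounds on numbers of pieces, are independent of these parameters.

\smallskip
\emph{Step 1: definable radii.} Let $\xi$ be a positive nonincreasing function on a bounded interval $J$, with $\xi\ge R_0$, taken from a fixed definable family. We claim that
\begin{equation}\label{eq:s1}
\int_J\gamma(t,\xi(t))\,dt\le N_1,
\end{equation}
where $N_1$ depends only on that family, $\mathcal F$ and $m$.

On the set where $g(t,\xi(t))>0$, use (O2) to select $\phi(t)$ and $w(t)$, definably in $t$ and all parameters, such that
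\[
F(\phi(t))=t,\quad\norm{M\phi(t)}\le\xi(t),\quad M^\intercal w(t)\in\partial F(\phi(t)),\quad g(t,\xi(t))\norm{w(t)}\le2 .
\]
The curve $\chi=M\phi/\xi$ lies in the unit ball. By (O3), the set splits into a bounded number of points and open intervals such that, on each interval, $\phi$ and $\xi$ are $C^1$ and every coordinate of $\chi$ is monotone. On such an interval,
\[
h=F(\phi(t+h))-F(\phi(t))\ge h\ip{w(t)}{M\phi'(t)}+o(|h|)
\]
for $h$ of either sign, so $\ip w{M\phi'}=1$. Using $M\phi=\xi\chi$, $\xi'\le0$ and \eqref{eq:out}, we get
\[
1=\xi\ip w{\chi'}+\frac{\xi'}\xi\ip w{M\phi}\le\norm w\Big(\xi\norm{\chi'}+R_0\frac{|\xi'|}\xi\Big).
\]
Multiplying by $g(t,\xi)/\xi$ gives $\gamma(t,\xi)\le2\norm{\chi'}+2R_0|\xi'|/\xi^2$. Each of the $m$ coordinates of $\chi$ has variation at most $2$ on the interval, and $R_0/\xi$ has variation at most $1$. So each interval contributes at most $4m+2$, which proves \eqref{eq:s1}.

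\smallskip
\emph{Step 2: arbitrary monotone radii.} Let $0<R_1<R_2$ with $R_1\ge R_0$. Let $\rho:J\to[R_1,R_2]$ be a nonincreasing step function with any finite number of steps. We claim that
\begin{equation}\label{eq:s2}
\int_J\gamma(t,\rho(t))\,dt\le N_2,
\end{equation}
where $N_2$ depends only on $\mathcal F$ and $m$.

Apply (O3) to $\gamma(t,\cdot)$ on $[R_1,R_2]$, with $t,R_1,R_2$ as additional parameters. Then apply it to the break points, and to their number, as functions of $t$. This splits $J$ into a bounded number of points and open intervals. Over each interval $J'$ there is a bounded number of monotone functions
\[
R_1=\zeta_0<\zeta_1<\dots<\zeta_l=R_2
\]
such that $\gamma(t,\cdot)$ is monotone on every $(\zeta_j(t),\zeta_{j+1}(t))$. These functions come from a fixed definable family.

Fix $J'$. If $\zeta_j$ is nonincreasing, put $\xi_j=\zeta_j$. Otherwise $\zeta_j$ is nondecreasing, and we let $\xi_j$ be the constant $\sup_{t\in J'}\min\{\rho(t),\zeta_j(t)\}$. In this second case
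\[
\min\{\rho(t),\zeta_j(t)\}\le\max\{\rho(t'),\zeta_j(t')\}\qquad\text{for all }t,t'\in J',
\]
as one sees by comparing the values of $\rho$ if $t\ge t'$ and those of $\zeta_j$ if $t\le t'$. In both cases, therefore, $\xi_j(t)$ lies in the closed interval with endpoints $\rho(t)$ and $\zeta_j(t)$. Also $\xi_j$ is nonincreasing and belongs to a definable family that does not depend on $\rho$. We show that
\begin{equation}\label{eq:dom}
\gamma(t,\rho(t))\le2\sum_{j=0}^l\gamma(t,2\xi_j(t)),\qquad t\in J'.
\end{equation}
If $\rho(t)=\xi_j(t)$ for some $j$, this follows from monotonicity of $g$ in $R$. Otherwise $\rho(t)$ differs from every $\zeta_j(t)$, so it lies in one of the open intervals on which $\gamma(t,\cdot)$ is monotone. Let $\zeta_j(t)$ be an endpoint of that interval toward which $\gamma(t,\cdot)$ does not decrease. For $R$ strictly between $\rho(t)$ and $\xi_j(t)$ and close to $\xi_j(t)$,
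\[
\gamma(t,\rho(t))\le\gamma(t,R)\le g(t,2\xi_j(t))/R .
\]
Letting $R\to\xi_j(t)$ proves \eqref{eq:dom}. Applying Step 1 to the functions $2\xi_j$ gives \eqref{eq:s2}.

\smallskip
\emph{Step 3: iterates within a fixed radius.} Suppose that $\norm{M\ph k}\le R$ for $k_1\le k\le k_2$. We claim that
\begin{equation}\label{eq:s3}
\sum_{k=k_1}^{k_2-1}d_k\le2\kappa\int_{t_{k_2}}^{t_{k_1}}g(t,R)\,dt+N_3\delta .
\end{equation}
By (O3), $\R$ splits into at most $N'$ points and open intervals on which $g(\cdot,R)$ is monotone, with $N'$ independent of $R$. Since $t_k$ decreases, at most $N'$ steps have $t_k$ and $t_{k+1}$ in different pieces. They contribute at most $N'\delta$. The other steps form at most $N'$ runs of consecutive steps, each run lying within one interval.

Consider a step $k$ that is not the first of its run. By \eqref{eq:desc} and the choice of $\varepsilon$, we have $g(t_k,R)\ge1/(c_2d_{k-1})$ and $g(t_{k+1},R)\ge1/(c_2d_k)$. Monotonicity then gives
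\[
I_k:=\int_{t_{k+1}}^{t_k}g(t,R)\,dt\ge\frac{d_k^2}{\kappa\max(d_{k-1},d_k)} .
\]
If $d_k\ge d_{k-1}$, then $d_k\le\kappa I_k$. Otherwise $d_k\le(\kappa I_kd_{k-1})^{1/2}$. In both cases $d_k\le d_{k-1}/2+\kappa I_k$. Summation shows that the run has length at most $2\delta+2\kappa\sum I_k$. This proves \eqref{eq:s3} with $N_3=3N'$.

\smallskip
\emph{Step 4: counting doublings.} Let $S_k=\sum_{j<k}d_j$, so that $\norm{M\ph k}\le S_k$. Put $R_1=R_0+4(N_3+2)\delta$, and suppose that $S_K\ge2^hR_1$ for an integer $h\ge1$. Let $1\le i\le h$ and $R=2^iR_1$. The indices with $R/2<S_k\le R$ form a block $k_1\le k\le k_2$, and $S_{k_2}-S_{k_1}\ge R/2-2\delta$. Since $(N_3+2)\delta\le R/4$, inequality \eqref{eq:s3} yields
\[
\int_{t_{k_2}}^{t_{k_1}}\gamma(t,2^iR_1)\,dt\ge\frac1{8\kappa}.
\]
These $h$ intervals of integration are disjoint and move to the left as $i$ increases. Hence there is a nonincreasing step function $\rho:[t_K,t_0]\to[R_1,2^hR_1]$ equal to $2^iR_1$ on the $i$th interval. By \eqref{eq:s2}, $h\le8\kappa N_2$. We conclude that
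\[
S_K\le2^{8\kappa N_2+1}\{R_0+4(N_3+2)\delta\},
\]
which is a bound of the required form. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:fit}}

Let $M=X/\sqrt n$. Taylor's theorem, applied to each observation, gives $\ell(\phi|\phi')-L(\phi)\ge\frac\mu2\norm{M(\phi-\phi')}^2$. The mean value theorem gives
\[
\nabla L(\phi)-\nabla\ell(\phi|\phi')=M^\intercal(\Omega-\omega I)M(\phi-\phi'),
\]
where $\Omega$ is diagonal and its entries are values of $\Gamma''$. By \eqref{eq:update} and \eqref{eq:sub}, conditions \eqref{eq:desc} hold with $c_1=\mu/2$ and $c_2=\nu$. The length bound follows as in Theorem~\ref{thm:main}. In particular $X\ph k$ converges, and so does the nonincreasing sequence $F(\ph k)\ge0$.

It remains to find $\phi^*$. For $k\ge1$ let $q^{(k)}=M^\intercal w^{(k)}-\nabla L(\ph k)$. This vector lies in $\partial P(\ph k)$ and in the range of $X^\intercal$. The set
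\[
E_k=\{\phi:\ X\phi=X\ph k,\ P(\phi)=P(\ph k),\ q^{(k)}\in\partial P(\phi)\}
\]
is closed and nonempty, and on it the intercept is an affine function of $\beta$. So $\norm\beta$ attains its minimum over $E_k$ at some $\tilde\phi=(\tilde\beta_0,\tilde\beta)$.

Either $\pi'>0$ on $(0,\infty)$, and we put $\tau=0$, or $\pi'$ vanishes exactly on some $[\tau,\infty)$. Apply Lemma~\ref{lem:hof} to $\tilde\phi$ with $T_0=\tau+\sup_k\norm{X\ph k}_\infty$. Then $Xv=0$. If $j\ge1$ and $v_j\ne0$, then $|\tilde\beta_j|>\tau$ and $v_j\tilde\beta_j>0$. By \eqref{eq:dP},
\[
0=\ip{q^{(k)}}v=\sum_{j\ge1:\,v_j\ne0}\pi'(|\tilde\beta_j|)\,|v_j| .
\]
Thus $\pi$ is constant near $|\tilde\beta_j|$ for each $j$ in this sum, and $\tilde\phi-\varepsilon v\in E_k$ for small $\varepsilon>0$. Minimality forces $v_j=0$ for all $j\ge1$, and then $Xv=0$ gives $v=0$. Hence $\norm{\tilde\phi}\le HT_0$, uniformly in $k$.

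Since $L$ and $\nabla L$ depend on $\phi$ only through $X\phi$, we have $F(\tilde\phi)=F(\ph k)$ and $M^\intercal w^{(k)}\in\partial F(\tilde\phi)$. As $w^{(k)}\to0$ and $\partial F$ has a closed graph, any limit point $\phi^*$ of the points $\tilde\phi$ has the stated properties. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}}

By (O3), $\Gamma$ and $\Gamma'$ are monotone near each of $\pm\infty$, and $\Gamma'$ has constant sign there. If $\Gamma$ is bounded along a sequence tending to one of $\pm\infty$, it therefore has a finite limit at that end, and $\Gamma'\to0$ there.

Part (a): Replacing $\Gamma(u)$ by $\Gamma(-u)$ and $\phi$ by $-\phi$ if necessary, we may assume $\Gamma'(u)<0$ for all large $u$. Since $\Gamma\ge0$, we have $\Gamma'(u)\to0$ as $u\to\infty$. Take $n=p=1$, $x_1=(1,1)^\intercal$ and, in classification, $y_1=1$, so that $u=\beta_0+\beta_1$. In regression take $y_1=0$ and change the sign of $\phi$.

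Start from $\beta_1=0$ and a value $\beta_0$ so large that $-\alpha p_\lambda'(0+)\le\Gamma'<0$ on $[\beta_0,\infty)$. Each step keeps $\beta_1=0$ and adds $-\Gamma'(\beta_0)/\omega>0$ to $\beta_0$. A finite limit would be a zero of $\Gamma'$, so $\beta_0^{(k)}\to\infty$. For SCAD or MCP with $\alpha=1$, start instead from a large $\beta_0=\beta_1>a\lambda$. The LLA weight is then zero, and each step adds $-\Gamma'(u)/\omega>0$ to both coordinates. Both tend to infinity for the same reason.

Part (b): The verification of \eqref{eq:desc} in the proof of Theorem~\ref{thm:main} did not use Assumption~\ref{as:tail}. So $d_k\to0$, and there are $s^{(k)}\in\partial F(\ph k)$ with $s^{(k)}\to0$. Also $\beta^{(k)}$ is bounded, because $P(\ph k)\le F(\ph0)$.

A continuous definable function has the KL property \citep{BDLS07}. For such a function, a sequence that satisfies \eqref{eq:desc} with $M=I$ and has a limit point has finite length \citep[Theorem 2.9]{ABS13}. If $\ph k$ has a limit point, this gives the first alternative.

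Otherwise $|\beta_0^{(k)}|\to\infty$, and the sign of $\beta_0^{(k)}$ is eventually constant since $d_k\to0$. Each $u_i(\ph k)$ then tends to $+\infty$ or $-\infty$, while $\Gamma(u_i(\ph k))\le nF(\ph0)$. Hence $\nabla L(\ph k)\to0$, and $s^{(k)}-\nabla L(\ph k)\in\partial P(\ph k)$ tends to zero. Since $\alpha>0$ and $\pi$ is unbounded, Assumption~\ref{as:pen} implies that $\pi'$ is bounded away from zero on every bounded interval $(0,C]$. By \eqref{eq:dP}, $\beta^{(k)}=0$ for all large $k$. \qed

\begin{lemma}\label{lem:rate}
In the setting of Theorem~\ref{thm:rate}, the following holds for all but finitely many $\lambda$ and, for each such $\lambda$, almost every $y$. If $s^{(k)}\in\partial F(\ph k)$, $s^{(k)}\to0$, $X\ph k\to z^*$ and $F(\ph k)\to F^*$, then $F(\ph k)-F^*\le C\norm{s^{(k)}}^2$ for some $C$ and all large $k$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:rate}}

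Let $\psi=\Gamma'/n$, applied to vectors coordinatewise. Write $r^{(k)}=y-X\ph k$, $r^*=y-z^*$ and $\eta^*=\psi(r^*)$. The set $Z=\{\Gamma''=0\}$ is a finite union of points and closed intervals, and $\Gamma$ is constant on these intervals by Assumption~\ref{as:rate}. Let $Z_0$ be the boundary of $Z$, a finite set.

For large $k$, an observation with $r_i^*$ in the interior of $Z$ contributes only a constant to $F$ near $\ph k$. Delete these observations, keeping the normalization of $L$ and $\psi$. There are finitely many subsamples, so we may take the union of the exceptional sets constructed below over all of them. From now on $X$, $y$ and $n$ refer to the remaining observations. If none remain, the argument applies with zero-dimensional vectors $z$ and $\eta$.

\smallskip
\emph{Step 1: polyhedral pieces.} The graph of the subdifferential of $\pi(|\cdot|)$ is a finite union of closed segments and half-lines. For the intercept, the corresponding graph is $\R\times\{0\}$. Every horizontal piece has its height in $\lambda C_0$, where $C_0=\{0,\pm\alpha,\pm\alpha a/(a-1)\}$ for SCAD and $C_0=\{0,\pm\alpha\}$ otherwise. The graph of $\partial P$ is thus a finite union of polyhedra $\mathcal G$, each a product of such pieces. The trapezoid rule is exact on each piece, so
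\begin{equation}\label{eq:trap}
P(\phi)-P(\phi')=\tfrac12\ip{q+q'}{\phi-\phi'}\qquad\text{for }(\phi,q),(\phi',q')\in\mathcal G .
\end{equation}
Let $V$ be the linear space parallel to the affine hull of $\mathcal G$. It is a product of subspaces of $\R^2$ of dimension at most one. Hence $\ip{\dot\phi}{\dot q'}=\ip{\dot\phi'}{\dot q}$ for all $(\dot\phi,\dot q),(\dot\phi',\dot q')\in V$.

Put $\mathcal D=\{(X\phi,\eta):(\phi,X^\intercal\eta)\in\mathcal G\}\subset\R^{2n}$. If $\mathcal D\ne\emptyset$, let $\mathcal N$ be the linear space parallel to its affine hull. Every element of $\mathcal N$ has the form $(X\dot\phi,\dot\eta)$ with $(\dot\phi,X^\intercal\dot\eta)\in V$. So the nondegenerate bilinear form $\ip{\dot z}{\dot\eta'}-\ip{\dot z'}{\dot\eta}$ on $\R^{2n}$ vanishes on $\mathcal N\times\mathcal N$. It follows that $\dim\mathcal N\le n$. If $\dim\mathcal N=n$, then $\mathcal N$ equals its own orthogonal complement with respect to this form.

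\smallskip
\emph{Step 2: exceptional sets.} Choose a polyhedron $\mathcal G$, a set $K\subset\{1,\dots,n\}$, points $r_i^\circ\in Z_0$ for $i\in K$, and components $U_i$ of $\R\setminus Z$ for $i\notin K$. On $U_i$ the function $\psi$ has a $C^1$ inverse $\psi_i^{-1}$. Consider the points $(z,\eta)$ of the affine hull of $\mathcal D$ with $\eta_i=\psi(r_i^\circ)$ for $i\in K$ and $\eta_i\in\psi(U_i)$ for $i\notin K$. On this set define
\[
\Theta(z,\eta)_i=\begin{cases}z_i+r_i^\circ,&i\in K,\\ z_i+\psi_i^{-1}(\eta_i),&i\notin K.\end{cases}
\]
The domain, if nonempty, is open in an affine space parallel to $\mathcal N_K=\{(\dot z,\dot\eta)\in\mathcal N:\dot\eta_K=0\}$, of dimension at most $n$. By Sard's theorem for $C^1$ maps in these dimensions, the points where the differential $d\Theta$ is not onto $\R^n$ have a null image. Exclude all $y$ in these finitely many null sets.

Let $e_i$ be the $i$th unit vector of $\R^n$. For each $i$ and each $S\subset\{0,\dots,p\}$ for which $Xv=e_i$ has a solution supported in $S$, fix one such solution $v^{i,S}$. Let $E$ be the finite set of all sums $\sum_{j\in S}v_j^{i,S}b_j$ with $b_j\in C_0$. It does not depend on $\lambda$ or $y$. Exclude the finitely many $\lambda$ for which $\lambda E$ contains a nonzero element of $\psi(Z_0)$.

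\smallskip
\emph{Step 3: structure at the limit.} Let $q^{(k)}=s^{(k)}+X^\intercal\psi(r^{(k)})\in\partial P(\ph k)$. Splitting the sequence into finitely many subsequences, we may assume that all $(\ph k,q^{(k)})$ lie in one $\mathcal G$. We have $(X\ph k,q^{(k)})\to(z^*,X^\intercal\eta^*)$, and linear images of polyhedra are closed. So there is $\phi^*$ with $X\phi^*=z^*$ and $(\phi^*,X^\intercal\eta^*)\in\mathcal G$.

Let $K=\{i:r_i^*\in Z_0\}$. Then $y=\Theta(z^*,\eta^*)$ for one of the maps in Step 2, so $d\Theta:\mathcal N_K\to\R^n$ is onto at this point. Consequently $\mathcal N_K=\mathcal N$, $\dim\mathcal N=n$, and $d\Theta$ is an isomorphism.

Let $i\in K$. Since $\dot\eta_i=0$ on $\mathcal N$, the vector $(e_i,0)$ is orthogonal to $\mathcal N$ for the form in Step 1. Therefore
\begin{equation}\label{eq:ei}
(e_i,0)\in\mathcal N,\qquad i\in K.
\end{equation}
Thus $e_i=X\dot\phi$ with $(\dot\phi,0)\in V$. Such a $\dot\phi$ is supported in the set $S$ of coordinates whose piece in $\mathcal G$ is horizontal. Hence $v^{i,S}$ exists, and $\eta_i^*=\ip{v^{i,S}}{X^\intercal\eta^*}\in\lambda E$. Also $\eta_i^*\in\psi(Z_0)$, so the choice of $\lambda$ gives $\eta_i^*=0$. By Assumption~\ref{as:rate}, $r_i^*$ is a local maximizer of $\Gamma$ for every $i\in K$.

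\smallskip
\emph{Step 4: the estimate.} Write $\varepsilon_k=\norm{s^{(k)}}$. The point $(\ph k,\psi(r^{(k)}))$ violates the consistent linear system $(\phi,X^\intercal\eta)\in\mathcal G$ by $O(\varepsilon_k)$. Hoffman's bound gives a solution $(\tilde\phi,\tilde\eta)$, depending on $k$, within distance $O(\varepsilon_k)$ of that point. Put $\dot\eta=\tilde\eta-\eta^*$, and let $\dot z$ be $X\tilde\phi-z^*$ with its coordinates in $K$ set to zero. By \eqref{eq:ei}, $(\dot z,\dot\eta)\in\mathcal N$. In particular $\dot\eta_K=0$.

Let $\Delta_k$ be the norm of $(r_i^{(k)}-r_i^*)_{i\notin K}$. The coordinates of $d\Theta(\dot z,\dot\eta)$ in $K$ vanish. For $i\notin K$ they equal
\[
\dot z_i+\frac{\dot\eta_i}{\psi'(r_i^*)}=-(r_i^{(k)}-r_i^*)+\frac{\psi(r_i^{(k)})-\psi(r_i^*)}{\psi'(r_i^*)}+O(\varepsilon_k)=o(\Delta_k)+O(\varepsilon_k).
\]
Since $d\Theta$ is an isomorphism, $\norm{\dot z}+\norm{\dot\eta}=o(\Delta_k)+O(\varepsilon_k)$. On the other hand $\Delta_k\le\norm{\dot z}+O(\varepsilon_k)$. Therefore $\Delta_k$, $\dot z$ and $\dot\eta$ are all $O(\varepsilon_k)$, and so is $q^{(k)}-X^\intercal\eta^*$. Two applications of \eqref{eq:trap}, together with $\dot\eta_K=0$, give
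\begin{align*}
P(\ph k)-P(\phi^*)&=\tfrac12\ip{q^{(k)}+X^\intercal\tilde\eta}{\ph k-\tilde\phi}+\ip{\eta^*}{X\tilde\phi-z^*}+\tfrac12\ip{\dot\eta}{\dot z}\\
&=\ip{\eta^*}{X\ph k-z^*}+O(\varepsilon_k^2).
\end{align*}
In particular $P(\ph k)\to P(\phi^*)$, so $F^*=F(\phi^*)$. For $i\in K$ we have $\eta_i^*=0$, and $\Gamma(r_i^{(k)})\le\Gamma(r_i^*)$ for large $k$. Taylor expansion of the terms with $i\notin K$ gives
\[
L(\ph k)-L(\phi^*)\le-\ip{\eta^*}{X\ph k-z^*}+O(\Delta_k^2).
\]
Adding the last two displays completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:rate}}

In both Theorem~\ref{thm:main} and Theorem~\ref{thm:fit}, conditions \eqref{eq:desc} hold, $d_k\to0$, $X\ph k$ converges, and $F(\ph k)$ decreases to a limit $F^*$. Put $f_k=F(\ph k)-F^*$. Apply Lemma~\ref{lem:rate} with $s^{(k)}=M^\intercal w^{(k)}$. Together with \eqref{eq:desc}, it gives a constant $C'>0$ such that, for large $k$,
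\[
f_{k+1}\le C'c_1d_k^2\le C'(f_k-f_{k+1}).
\]
Hence $f_{k+1}\le\frac{C'}{1+C'}f_k$. Since $d_k\le(f_k/c_1)^{1/2}$, the tail sums $\sum_{j\ge k}d_j$ decay geometrically. They bound the distance from $M\ph k$ to its limit, which proves the theorem. \qed

\end{document}
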